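# The Optimal Size of a One-Pass Sketch for Low-rank Tensor Train Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train (TT) of order $d$, mode size $n$ and rank $r$ has about $dnr^2$ parameters. We determine how many linear measurements of an arbitrary tensor, taken in one pass, are needed to match its best rank-$r$ squared error within a factor $1+\varepsilon$. Under mild size conditions, the answer is
$$\Theta\Big(dnr^2\Big(1+\frac{\log d}{\log(1+\varepsilon)}\Big)\Big).$$
In particular, every sketch whose size is proportional to the number of parameters loses a power of $d$ in accuracy. We then give a polynomial-time algorithm that attains the factor $1+\varepsilon$ with output rank $O(r/\varepsilon)$ from $\widetilde O(dnr^2/\varepsilon)+\operatorname{poly}(d,r,1/\varepsilon)$ measurements. The leading term is optimal in all four parameters up to logarithms. The algorithm tolerates noisy sketches, with no amplification depending on $d$, $n$ or $r$.

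## 1. Introduction

The TT format [1] stores a tensor with $n^d$ entries in $d$ small cores. Often the tensor arrives as a sum of contributions that cannot be kept. One then maintains a random linear image of it, called a sketch, and computes the cores from the sketch alone. For $n\times n$ matrices the cost is well understood: Clarkson and Woodruff [2] and Boutsidis et al. [3] showed that $nr/\varepsilon$ is the correct leading order of storage. Tropp et al. [4] developed practical two-sided algorithms.

Much less is known for tensors. Sun et al. [5] treated the Tucker format, and Shi et al. [6] gave one-pass TT algorithms. Kressner et al. [7] obtained a TT sketch of size $O(dnr^2)$, which Bucci and Verzella [8] extended to trees. At this size, the error bound in [7] grows exponentially with $d$. Mahankali et al. [9] reached the factor $1+\varepsilon$ by sketching, with an output that already has $\widetilde O(d^3nr^2/\varepsilon^2)$ parameters. Cazeaux et al. [10] and Camaño et al. [11] analyzed test matrices with TT structure. When the tensor is given explicitly, Cedillo Vayson de Pradenne and Cotler [12] showed that rank $O(r/\varepsilon)$ suffices for the factor $1+\varepsilon$.

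Our starting point is the TT-subSKETCH algorithm of Yu, Pan, Jian and Cai [13], which combines two-sided sketching with subspace iteration. In their experiments, the iteration brings the error close to that of TT-SVD. However, it reads the data again, and the first sketch has $n^{d-1}$ columns. Their bound for noisy sketches also grows with the dimensions. This raises the question of how much must be stored to obtain full accuracy without a second pass.

We answer this question with matching lower and upper bounds (Theorems 3.1 and 3.2). We then attain the optimal leading term, up to logarithms, in polynomial time (Theorem 4.5). The obstacle is that the errors of the $d$ cores add up. Each core needs accuracy $\varepsilon/d$, so separate sketches for the cores lead to $d^2nr^2/\varepsilon$ measurements. We let many modes share one sketch, and run a subspace iteration on stored sketches in which the number of modes sharing a sketch doubles at each step.

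Section 2 collects the background. Section 3 determines the optimal sketch size. Section 4 presents the polynomial-time algorithm with its error and robustness analysis, and Section 5 concludes. Auxiliary lemmas are proved in the Appendix.

## 2. Background

### 2.1. Notations and basic operations

Tensors are regarded as vectors, and the input is $A\in(\mathbb R^n)^{\otimes d}$ with $d\ge3$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants, and $\operatorname{orth}(Y)$ is an orthonormal basis of the range of $Y$. A matrix acting on some modes is extended by the identity on the others. All projectors are orthogonal.

The unfolding $A_{[j]}$ has the first $j$ modes as rows, and $A_{(i)}$ has mode $i$ as rows. Let $\mathcal T_r$ be the closed set of tensors $W$ with $\operatorname{rank}W_{[j]}\le r$ for all $j$. Throughout,
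$$Z\in\arg\min_{W\in\mathcal T_r}\|A-W\|,\qquad \mathrm{opt}=\|A-Z\|,\qquad k=r^2 .$$
The core representation gives $\operatorname{rank}Z_{(i)}\le k$. A linear map that acts only on the row modes, or only on the column modes, of an unfolding does not increase its rank. In particular, maps on single modes preserve $\mathcal T_r$.

### 2.2. TT-SVD and rounding

An *$(R,\alpha)$-rounding* maps a tensor $B$ to some $Y\in\mathcal T_R$ with $\|B-Y\|^2\le\alpha\min_{W\in\mathcal T_r}\|B-W\|^2$, where $\alpha\ge 1$.

**Theorem 2.1.** *For input in TT format, the following take polynomial time:*

1. *an $(r,d-1)$-rounding, by TT-SVD [1];*
2. *an $\big(R,\frac{R+1}{R+1-r}\big)$-rounding, for any $R\ge r$ ([12], Corollary C.9).*

Both consist of matrix SVDs and keep real inputs real. Time is counted in exact arithmetic, with matrix SVD available.

### 2.3. Randomized sketches

**Definition 1.** The *optimal sketch size* $m^*(d,n,r,\varepsilon)$ is the least $m$ with the following property. There are a random linear map $S$ into $\mathbb R^m$ and a decoder $(S,SA)\mapsto\hat A$ such that, for every $A$,
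$$\|A-\hat A\|^2\le(1+\varepsilon)\,\mathrm{opt}^2$$
with probability at least $2/3$. The rank of $\hat A$ is unrestricted. The size counts measurements, and not the data-independent map $S$.

A *Gaussian matrix* with $m$ rows has independent $N(0,1/m)$ entries. We also use the usual TT-structured version; see [7, 10].

**Definition 2.** A *train sketch* with $m\ge4$ rows acts on at most $d$ modes as follows. Start with an auxiliary mode of size one. Absorb the modes one at a time, each time applying a fresh Gaussian matrix with $dm$ rows jointly to the auxiliary mode and the absorbed mode. Finish with a Gaussian matrix with $m$ rows.

A train sketch can be applied to a tensor train in polynomial time. Its moment bounds are in Lemma A.1.

## 3. The optimal sketch size for TT approximation

### 3.1. Lower bound

We follow the Gaussian channel method that Price and Woodruff [14] used for sparse recovery. The factor $\log d$ appears because a product of $d$ factors is known to constant accuracy only when most factors are known to accuracy $d^{-1/2}$.

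**Theorem 3.1.** *Let $d\ge6$, $n\ge r$, $\varepsilon>0$ and $nr^2\ge16(1+\varepsilon^{-2})$. Then*
$$m^*\ge c\,dnr^2\Big(1+\frac{\log d}{\log(1+\varepsilon)}\Big).$$

*Proof.* Put $b=\lfloor d/3\rfloor\ge2$, $w=nr^2$ and $N=w^b$. It suffices to show that any admissible $m$ satisfies
$$m\ge c\,wb\Big(1+\frac{\log b}{\log(1+\varepsilon)}\Big).\tag{3.1}$$
We have $N\ge w^2b^2/4$ and $\varepsilon w\ge8(1+1/\varepsilon)$. If $m+1>\varepsilon N$, then $m\ge wb^2(1+1/\varepsilon)$. This gives (3.1), because $1/\log(1+\varepsilon)\le1+1/\varepsilon$. So assume $m+1\le\varepsilon N$.

*The input distribution.* Embed $H=(\mathbb R^r\otimes\mathbb R^n\otimes\mathbb R^r)^{\otimes b}$ in the tensor space, placing a fixed unit vector in each unused mode. Let $z_1,\dots,z_b$ be independent uniform unit vectors in $\mathbb R^w$. Set
$$z=z_1\otimes\dots\otimes z_b\in\mathcal T_r,\qquad A=az+g,\qquad a^2=648\,\varepsilon(1+\varepsilon),$$
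where $g\sim N(0,I_H/N)$ is independent of $z$. Then $\mathrm{opt}\le\|g\|$ and $\mathbb Ezz^\top=I_H/N$.

By averaging, fix $S$ and a deterministic decoder that succeed with probability at least $2/3$ for this distribution. We may assume that $\hat A\in H$ and that the rows of $S$ are orthonormal vectors in $H$.

*Success determines $z$ approximately.* Let $D=az-\hat A$ and $u=D/\|D\|$, with $u=0$ if $D=0$. The part of $g$ in $\ker S$ is independent of $(z,Sg)$, which determines $u$. Hence $\mathbb E\langle g,u\rangle^2\le(m+1)/N\le\varepsilon$.

By Markov's inequality, with probability at least $1/2$ the decoder succeeds, $\|g\|^2\le12$, and $\langle g,u\rangle^2\le12\varepsilon$. On this event, $\|g+D\|^2\le(1+\varepsilon)\|g\|^2$ gives
$$\|D\|^2-2\sqrt{12\varepsilon}\,\|D\|\le12\varepsilon .$$
Thus $\|D\|\le9\sqrt\varepsilon$, and
$$\operatorname{dist}(z,\operatorname{span}\hat A)^2\le\theta:=\frac1{8(1+\varepsilon)}.\tag{3.2}$$

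*A small-ball estimate.* Fix a unit tensor $y_0\in H$, and let $y_j$ be the contraction of $y_{j-1}$ with $z_j$. The norms $\|y_j\|$ decrease, and $y_b=\langle y_0,z\rangle$. Call $j$ *good* if
$$\|y_j\|^2\ge\tfrac12\qquad\text{and}\qquad\|y_{j-1}\|^2-\|y_j\|^2\le2\theta/b .$$
If $y_b^2\ge1-\theta$, then at least $b/2$ indices are good.

Condition on $z_1,\dots,z_{j-1}$. Unfold $y_{j-1}$ as a matrix $Y$ with $w$ rows, and let $v$ be a leading left singular vector. If $j$ is good, then $\|Y\|_2^2\ge1/2$, and
$$2\theta/b\ge\|(I-z_jz_j^\top)Y\|^2\ge\tfrac12\big(1-\langle z_j,v\rangle^2\big).$$
The variable $1-\langle z_j,v\rangle^2$ has law $\mathrm{Beta}(\frac{w-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{w-1}2,1)$. So $j$ is good with conditional probability at most $(4\theta/b)^{(w-1)/2}$. A union bound over sets of good indices gives
$$\mathbb P\big(\langle y_0,z\rangle^2\ge1-\theta\big)\le2^b(4\theta/b)^{(w-1)b/4}\le\big(b(1+\varepsilon)\big)^{-(w-1)b/4}=:q .$$

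*Counting information.* The event (3.2) has probability at least $1/2$ under the joint law of $(z,SA)$. It has probability at most $q$ under the product of the marginals. By data processing, the mutual information satisfies
$$I(z;SA)\ge\tfrac12\log(1/q)-\log2\ge\tfrac1{16}wb\log\big(b(1+\varepsilon)\big).$$
On the other hand, $SA$ has covariance $(1+a^2)I/N$ and $Sg\sim N(0,I/N)$. Since Gaussians maximize entropy for a given covariance,
$$I(z;SA)\le\tfrac m2\log(1+a^2)\le\tfrac{649}2\,m\log(1+\varepsilon).$$
These two inequalities give (3.1). ∎

*Remark.* For fixed $\lambda$ and large $d$, a sketch of size $\lambda dnr^2$ cannot guarantee a factor below $d^{c/\lambda}$ (assuming $n\ge r$ and $nr^2\ge32$). This holds for every linear sketch, every output rank and unlimited decoding time.

### 3.2. A matching upper bound

The first step below is an instance-optimality argument in the style of [15]. The second adapts Audibert's star aggregation [16], and is what gives $1/\varepsilon$ in place of $1/\varepsilon^2$.

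**Theorem 3.2.** *For all $d\ge3$, $n,r\ge1$ and $\varepsilon>0$,*
$$m^*\le C\,dnr^2\Big(1+\frac{\log d}{\log(1+\varepsilon)}\Big),$$
*and the bound is attained with $\hat A\in\mathcal T_{2r}$.*

*Proof.* *Step 1.* Let $p=4dnr^2$ and $0<\gamma\le1/14$, and let $G$ be Gaussian with $m\ge p$ rows. For $\|W_0\|\le1$ we have $\mathbb P(\|GW_0\|>1+u)\le e^{-mu^2/2}$. Lemma A.2 with $\delta=1/2$ therefore shows that $\|GW\|\le10d\|W\|$ on $\mathcal T_{2r}$, with probability at least $0.98$.

For $\|W_0\|\ge1/2$, the chi-square lower tail gives $\mathbb P(\|GW_0\|\le2\gamma)\le(7\gamma)^m$. Apply this to the net of Lemma A.2 with $\delta=\gamma/(10d)$. The total failure probability is at most $(210d^2)^p(7\gamma)^{m-p}$, which is below $0.02$ once
$$m\ge p+\frac{Cp\log d}{\log(1/(7\gamma))}.$$
On these two events, $\|GW\|\ge\gamma\|W\|$ on $\mathcal T_{2r}$.

Also $\|G(A-Z)\|\le5\,\mathrm{opt}$ with probability at least $0.96$. A minimizer $A_0$ of $\|GA-GW\|$ over $\mathcal T_r$ then satisfies $\|A_0-Z\|\le10\,\mathrm{opt}/\gamma$, and so $\|A-A_0\|\le11\,\mathrm{opt}/\gamma$.

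If $1+\varepsilon\ge154^2$, take $\gamma=11/\sqrt{1+\varepsilon}$ and return $A_0$. Otherwise take $\gamma=1/14$ and continue.

*Step 2.* Let $G'$ be an independent Gaussian matrix with $m'=\lceil Cp\log d/\varepsilon\rceil$ rows. Form
$$y=A_0+G'^\top(G'A-G'A_0),\qquad \xi=y-A=(G'^\top G'-I)(A-A_0).$$
Bernstein's inequality and Lemma A.2 give, with probability at least $0.98$,
$$M:=\sup_{W\in\mathcal T_{3r},\,\|W\|=1}|\langle\xi,W\rangle|\le C\sqrt{p\log d/m'}\;\|A-A_0\|\le\sqrt{\varepsilon/10}\;\mathrm{opt}.$$
Let $Y_1$ be a nearest point to $y$ in $\mathcal T_r$. Let $Y_2$ minimize
$$f(Y)=\|y-\tfrac12(Y_1+Y)\|^2+\tfrac18\|Y-Y_1\|^2$$
over $\mathcal T_r$, and return $\hat A=(Y_1+Y_2)/2$. The parallelogram law gives $f(Z)\le\|y-Z\|^2-\frac18\|Z-Y_1\|^2$. Since $f(Y_2)\le f(Z)$,
$$\|y-Z\|^2-\|y-\hat A\|^2\ge\tfrac18\big(\|Y_2-Y_1\|^2+\|Z-Y_1\|^2\big)\ge\tfrac1{10}\|\hat A-Z\|^2 .$$
As $\hat A-Z\in\mathcal T_{3r}$, it follows that
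$$\|A-\hat A\|^2-\mathrm{opt}^2\le-\tfrac1{10}\|\hat A-Z\|^2+2\langle\xi,\hat A-Z\rangle\le10M^2\le\varepsilon\,\mathrm{opt}^2 .\qquad∎$$

## 4. A polynomial-time two-sided sketching algorithm

The decoder of Theorem 3.2 solves global nonconvex problems. We now construct an efficient one.

The sketch is a list of *blocks*, each a linear function of $A$. All test matrices are drawn before the pass. By linearity, the decoder can turn a block of $A$ into the same block of a residual $X=A-\hat A$. This use of fresh sketches on residuals is familiar from sparse recovery [17].

We allow noise from the outset. Each stored block may be perturbed by an arbitrary array of norm at most $\nu$, independent of the algorithm's random choices. We treat these arrays as fixed and omit them from the algorithm listings. The decoder does not need to know $\nu$.

### 4.1. A two-sided sweep

The first routine is a sequential two-sided sketch, restricted to given mode subspaces.

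> **Algorithm 1 (Sweep).**
>
> **Stored:** $H_j=\Psi_jX_{[j]}\Omega_j^\top$ for $j=1,\dots,d$. Here $\Psi_j$ and $\Omega_j$ are independent train sketches with $l$ and $s$ rows, except that $\Omega_d=1$.
>
> **Input:** matrices $U_j$ with at most $\rho$ orthonormal columns.
>
> 1. Set $L_0=1$.
> 2. For $j=1,\dots,d$, set $F_j=L_{j-1}\otimes U_j$, $\;Y_j=(\Psi_jF_j)^\top H_j$, and $L_j=F_j\operatorname{orth}(Y_j)$.
> 3. Return the $L_j$ and $\hat X=F_dY_d$.

Write $P_j=U_jU_j^\top$ and $\Pi_j=L_jL_j^\top$.

**Lemma 4.1.** *Fix $X$ and the $U_j$, and put $\tau=d\big(\sqrt{8/s}+16s\rho/l\big)$. There is a random $\Delta\ge0$ with $\mathbb E\Delta^2\le\tau(\|X\|^2+\nu^2)$ such that $\|F_dF_d^\top X-\hat X\|\le\Delta$ and*
$$|\langle X,(I-\Pi_p)W\rangle|\le\sqrt R\,\Delta\,\|W\|.\tag{4.1}$$
*Inequality (4.1) holds simultaneously for all $p<d$ and all $W$ such that $P_jW=W$ and $\operatorname{rank}W_{[j]}\le R$ for every $j\le p$.*

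*Proof.* The projectors $D_j=F_jF_j^\top-\Pi_j$ are mutually orthogonal. Define
$$\Delta^2=\sum_{j<d}\|D_jX_{[j]}\|_2^2+\|F_d^\top X-Y_d\|^2 .$$
For $W$ as stated, $(I-\Pi_p)W=\sum_{j\le p}D_jW$. Since $D_jW_{[j]}$ has rank at most $R$,
$$|\langle X,D_jW\rangle|\le\sqrt R\,\|D_jX_{[j]}\|_2\,\|D_jW\| .$$
Cauchy–Schwarz gives (4.1).

Put $M=F_j^\top X_{[j]}$, which is independent of $\Psi_j$ and $\Omega_j$. If $u$ is a unit vector orthogonal to the range of $Y_j$, then
$$\|u^\top M\|^2\le\|M\Omega_j^\top-Y_j\|^2+\|M(\Omega_j^\top\Omega_j-I)M^\top\| .$$
The right side therefore bounds $\|D_jX_{[j]}\|_2^2$. By Lemma A.1(b),(c), its expectation is at most $(\tau/d)(\|X\|^2+\nu^2)$. Lemma A.1(c) gives the same bound for the last term of $\Delta^2$. ∎

The sweep stores at most $dls$ numbers. It can thus be made very accurate at a cost independent of $n$.

### 4.2. One sketch for many modes

Let $J$ be a set of modes, called a *bucket*. The next routine improves the subspace of every mode in $J$ from a single block of length $m$.

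> **Algorithm 2 (Bucket).**
>
> **Stored:** Let $G$ apply independent Gaussian matrices with $n_0$ rows to the modes outside $J$, and let $X'=GX$. Store $\Gamma X'$, where $\Gamma$ is a train sketch with $m$ rows. Also store the blocks for two sweeps of $X'$, one from each end.
>
> **Input:** projectors $P_j$, $j\in J$, of rank at most $\rho$, where $\rho\ge n_0$.
>
> 1. Run both sweeps, using $P_j$ for $j\in J$ and $I_{n_0}$ for $j\notin J$.
> 2. For $i\in J$, let $B_i=L_{i-1}\otimes L'_{i+1}$. Here $L'_{i+1}$ is the basis on modes $i+1,\dots,d$ from the reversed sweep.
> 3. With $\tilde X=\Gamma^\top(\Gamma X')$, return $Y_i=\tilde X_{(i)}B_i$ for each $i\in J$.

Each $Y_i$ has $n$ rows and at most $s^2$ columns.

**Lemma 4.2.** *Let $R\ge1$ and $0<\delta<1$. One can choose $n_0,s=\operatorname{poly}(d,k,R,1/\delta)$ independently of $\rho$, and then $l=\operatorname{poly}(d,k,R,1/\delta,\rho)$, so that the following holds.*

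*Fix $X$, the $P_j$, and $i\in J$. Fix $W\in\mathcal T_R$ with $\operatorname{rank}W_{(i)}\le k$ and $P_jW=W$ for all $j\in J\setminus\{i\}$. There is a random $e\ge0$ with*
$$\mathbb Ee^2\le\Big(\frac{96nk}m+\delta\Big)(\|X\|^2+\nu^2)$$
*such that $|\langle X,OW\rangle|\le e\|OW\|$ for every projector $O$ on mode $i$ with $OY_i=0$.*

*Proof.* Put $\sigma^2=\|X\|^2+\nu^2$. Let $V$ be an orthonormal basis of the row space of $W_{(i)}$, and let $V'=GV$. Write $OW_{(i)}=KV^\top$, so that $\|K\|=\|OW\|$ and $K^\top Y_i=0$.

The tensor $W'=GOW$ lies in $\mathcal T_R$ and has unfolding $KV'^\top$. Let $\Pi=B_iB_i^\top$. Then
$$\langle\tilde X,\Pi W'\rangle=\langle Y_i,KV'^\top B_i\rangle=0,$$
and hence
$$\langle X,OW\rangle=\big(\langle X,OW\rangle-\langle X',W'\rangle\big)+\langle X',(I-\Pi)W'\rangle+\langle X'-\tilde X,\Pi W'\rangle .$$
The three terms are bounded in absolute value by $e_1\|K\|$, $e_2\|K\|$ and $e_3\|K\|$, where
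$$e_1=\|X_{(i)}(I-G^\top G)V\|,\qquad e_2=\sqrt R\,(\Delta+\Delta')\|V'\|,\qquad e_3=\|(X'-\tilde X)_{(i)}\Pi V'\| .$$
Here $\Delta,\Delta'$ belong to the two sweeps. For the second term, factor $\Pi=\Pi^{\rm L}\Pi^{\rm R}$ and write $I-\Pi=(I-\Pi^{\rm L})+(I-\Pi^{\rm R})\Pi^{\rm L}$. Apply (4.1) to $W'$ in the left sweep and to $\Pi^{\rm L}W'$ in the reversed sweep. This is allowed because $\Pi^{\rm L}$ does not increase the ranks of the unfoldings $i,\dots,d-1$.

None of $e_1,e_2,e_3$ depends on $O$. For $n_0\ge4d$, the map $G$ is $(4d/n_0)$-accurate in the sense of Lemma A.1. Part (b) of that lemma gives
$$\mathbb Ee_1^2\le\frac{4dk}{n_0}\sigma^2,\qquad \mathbb E\big[\|V'\|^2(\|X'\|^2+\nu^2)\big]\le2k\sigma^2 .$$
Conditioning on $G$ and using Lemma 4.1 gives $\mathbb Ee_2^2\le8Rk\tau\sigma^2$. Next condition on everything except $\Gamma$, and use Lemma A.1(c) with $F=I_n\otimes\Pi V'$. Since $\|F\|^2\le n\|V'\|^2$, we get $\mathbb Ee_3^2\le32nk\sigma^2/m$.

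Take $e=e_1+e_2+e_3$. Choose $n_0$ and $s$, and then $l$, so that $12dk/n_0+24Rk\tau\le\delta$. ∎

### 4.3. Subspace iteration in one pass

Lemma 4.2 controls a component at mode $i$ only if all other modes of the bucket are already resolved for that component. We therefore begin with singletons and enlarge the buckets as the subspaces improve. The schedule is modeled on nonadaptive conflict resolution in multiple-access channels [18].

Let $0<\eta\le1/8$ and $T=\lceil\log_2d\rceil$. Let $h$ be the least positive integer with $T(h+1)e^{-h}\le\eta^2/64$, so that $h=O(\log(T/\eta))$. Put
$$\mu=\lceil384\,h(T+1)nk/\eta\rceil .$$
We use Lemma 4.2 with rank bound $2^hr$ and $\delta=\eta/(4hd)$.

> **Algorithm 3 (Refine).**
>
> **Drawn before the pass:** $h$ partitions of the modes for each stage $t=0,\dots,T$. At stage $0$ all buckets are singletons. At stage $t\ge1$, each partition hashes the modes independently and uniformly to $h2^{T-t+1}$ values. Every nonempty bucket of every partition has its own test matrices, with $m=2^t\mu$.
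>
> **Input:** $\hat A\in\mathcal T_{R_0}$ and an $(R,\alpha)$-rounding. Put $X=A-\hat A$.
>
> 1. Let $P_i^{-1}$ be the projector onto the range of $\hat A_{(i)}$. (Superscripts denote stages.)
> 2. For $t=0,\dots,T$, run Algorithm 2 on every bucket of stage $t$, with the projectors $P_j^{t-1}$. Let $P_i^t$ project onto the span of the range of $P_i^{t-1}$ and the $h$ matrices $Y_i$ just obtained.
> 3. Run a fresh sweep of $X$ with the projectors $P_i^T$, obtaining $\hat X$.
> 4. Round $B=\hat A+\hat X$, apply $P=\prod_iP_i^T$, and return the result $Y$.

All projectors have rank at most $\rho=n_0+R_0^2+(T+1)hs^2$. This bound is known before the pass, so every block size is known as well.

The next theorem shows that the range of $P$ contains a nearly optimal tensor train. The labels in its proof are auxiliary randomness and are not used by the algorithm.

**Theorem 4.3.** *Fix $\hat A$, and put $\sigma^2=\|X\|^2+\mathrm{opt}^2+\nu^2$. There are a random $Z'\in\mathcal T_r$ and a random $\zeta\ge0$ such that*
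$$PZ'=Z',\qquad\|Z'-\hat A\|\le2\sigma,\qquad\|A-Z'\|^2\le\mathrm{opt}^2+\zeta,\qquad\mathbb E\zeta\le\eta\sigma^2 .$$

*Proof.* Give the modes independent labels $t(i)\in\{0,\dots,T\}$ with $\mathbb P(t(i)\le t)=2^{t-T}$. Set
$$Q_i=P_i^{t(i)},\qquad Q=\prod_iQ_i,\qquad Z'=QZ,\qquad W=Z-Z' .$$
Then $Z'\in\mathcal T_r$ and $PZ'=Z'$. Since $Q\hat A=\hat A$, we have $\|Z'-\hat A\|\le\|Z-\hat A\|\le\sqrt2\,\sigma$. Also $\langle Z,W\rangle=\|W\|^2$ and $\langle\hat A,W\rangle=0$. Therefore
$$\|A-Z'\|^2-\mathrm{opt}^2=2\langle X,W\rangle-\|W\|^2 .\tag{4.2}$$

*An orthogonal decomposition of $W$.* The subspaces of each mode are nested, so all the $P_i^t$ commute. Order the modes by label, breaking ties by index, and denote this order by $\prec$. Then
$$I-Q=\sum_i(I-Q_i)\prod_{j\prec i}Q_j .$$
Fix $i$ and put $t=t(i)$. Let $J_1,\dots,J_h$ be the buckets of stage $t$ that contain $i$, and let $\Theta_a=\prod_{j\in J_a\setminus\{i\}}P_j^{t-1}$. Define
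$$W_{i,a}=(I-Q_i)W^\circ_{i,a},\qquad W^\circ_{i,a}=\Theta_a\prod_{b<a}(I-\Theta_b)\prod_{j\prec i}Q_j\,Z\qquad(1\le a\le h),$$
$$W_{i,\infty}=(I-Q_i)\prod_{b\le h}(I-\Theta_b)\prod_{j\prec i}Q_j\,Z .$$
As $i$ and $a$ vary, these tensors are images of $Z$ under mutually orthogonal projectors with sum $I-Q$. They are therefore orthogonal and sum to $W$.

*Components without a conflict.* We check that Lemma 4.2 applies to $W^\circ_{i,a}$ and the bucket $J_a$. Expanding the factors $I-\Theta_b$ shows that its TT-rank is at most $2^hr$. Its mode-$i$ rank is at most $k$, since no factor acts on mode $i$. It is fixed by $P_j^{t-1}$ for $j\in J_a\setminus\{i\}$.

It is also independent of the test matrices of this bucket. Only a factor $Q_j$ with $t(j)=t$ could depend on them. If $j\notin J_a$, then $P_j^t$ is computed from other buckets. If $j\in J_a\setminus\{i\}$, then $\Theta_aP_j^t=\Theta_a$, and the factor disappears.

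Condition on the labels, the partitions, the earlier stages and the other buckets of stage $t$. Lemma 4.2 with $O=I-P_i^t$ gives
$$|\langle X,W_{i,a}\rangle|\le e_{i,a}\|W_{i,a}\|,$$
where the conditional mean of $e_{i,a}^2$ is at most $(96nk/(2^t\mu)+\delta)\sigma^2$. The expected number of modes with label $t$ is at most $2^t$. Hence
$$\mathbb E\sum_{i}\sum_{a\le h}e_{i,a}^2\le\Big(\frac{96nk\,h(T+1)}\mu+hd\delta\Big)\sigma^2\le\frac\eta2\sigma^2 .\tag{4.3}$$

*Components with a conflict in every bucket.* If $t(i)=0$, then $\Theta_1=I$ and $W_{i,\infty}=0$. Fix $t\ge1$, condition on the earlier stages, and decompose orthogonally
$$Z-\hat A=\sum_{\Lambda\subseteq\{1,\dots,d\}}Z_\Lambda,\qquad Z_\Lambda=\prod_{j\in\Lambda}(I-P_j^{t-1})\prod_{j\notin\Lambda}P_j^{t-1}\,(Z-\hat A).$$
Suppose $t(i)=t$. The projector defining $W_{i,\infty}$ annihilates $\hat A$ and is dominated by
$$(I-P_i^{t-1})\prod_{b\le h}(I-\Theta_b)\prod_{j:\,t(j)<t}P_j^{t-1}.$$
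This last projector keeps $Z_\Lambda$ if the following three conditions hold, and annihilates it otherwise:

- $i\in\Lambda$;
- no element of $\Lambda$ has label below $t$;
- each $J_b$ meets $\Lambda\setminus\{i\}$.

The labels and the stage-$t$ partitions are independent of each other and of the $Z_\Lambda$. Put $\kappa=2^{t-1-T}$. A label equals $t$ with probability $\kappa$ and is below $t$ with probability $\kappa$. Two modes collide in a given partition with probability $\kappa/h$.

For nonempty $\Lambda$, let $u=|\Lambda|-1$ and $x=u\kappa$. The expected number of modes $i$ of label $t$ that keep $Z_\Lambda$ is at most
$$(u+1)\kappa\,(1-\kappa)^u\Big(\frac{u\kappa}h\Big)^h\le\frac{2x^{h+1}e^{-x}}{h^h}\le2(h+1)e^{-h}.$$
The last step maximizes over $x$, with the maximum at $x=h+1$. Summing over $\Lambda$ and $t$, the tensor $W_\infty=\sum_iW_{i,\infty}$ satisfies
$$\mathbb E\|W_\infty\|^2\le2T(h+1)e^{-h}\|Z-\hat A\|^2\le\frac{\eta^2}{16}\sigma^2 .\tag{4.4}$$

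*Combining the bounds.* By orthogonality and Cauchy–Schwarz,
$$\langle X,W\rangle\le\Big(\sum e_{i,a}^2\Big)^{1/2}\|W\|+\sigma\|W_\infty\| .$$
So (4.2) is at most $\zeta:=\sum e_{i,a}^2+2\sigma\|W_\infty\|$. By (4.3) and (4.4), $\mathbb E\zeta\le\eta\sigma^2$. ∎

**Lemma 4.4.** *With a final sweep of size $\operatorname{poly}(d,r,R_0,R,1/\eta)$, the output of Algorithm 3 satisfies*
$$\|A-Y\|^2\le\alpha(\mathrm{opt}^2+\zeta'),\qquad\zeta'\ge0,\qquad\mathbb E\zeta'\le2\eta\sigma^2 .$$

*Proof.* Let $\Delta$ and $\tau$ refer to the final sweep, and put $R_1=R_0+R+r$. Lemma 4.1 gives
$$\|\hat X\|\le\sigma+\Delta,\qquad|\langle X-\hat X,\hat X\rangle|\le\Delta\|\hat X\| .$$
If $W\in\mathcal T_{R_1}$ and $PW=W$, then $F_dF_d^\top W=\Pi_{d-1}W$. The same lemma therefore gives
$$|\langle X-\hat X,W\rangle|\le2\sqrt{R_1}\,\Delta\|W\| .$$
Since $PB=B$, applying $P$ does not increase the rounding error. Thus $\|B-Y\|^2\le\alpha\|B-Z'\|^2$. It follows that $\|\hat A-Y\|\le4\sqrt\alpha\,(\sigma+\Delta)$.

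For $V\in\{Y,Z'\}$ we have $A-B=X-\hat X$ and $B-V=\hat X+(\hat A-V)$. Hence
$$\|A-V\|^2=\|A-B\|^2+\|B-V\|^2+\xi_V,$$
where the estimates above bound both $|\xi_Y|$ and $\alpha|\xi_{Z'}|$ by $C\alpha\sqrt{R_1}\,\Delta(\sigma+\Delta)$. Comparing the two identities yields
$$\|A-Y\|^2\le\alpha\Big(\|A-Z'\|^2+C\sqrt{R_1}\,\Delta(\sigma+\Delta)\Big).$$
Choose the sweep so that $\tau\le c\eta^2/R_1$. The last term in the parentheses then has mean at most $\eta\sigma^2$, and Theorem 4.3 completes the proof. ∎

### 4.4. Error and robustness analysis

The complete algorithm starts from the rough approximation of Lemma A.3. It runs Algorithm 3 for $O(\log d)$ rounds with the $(2r,2)$-rounding of Theorem 2.1. It then runs one last round with a rounding of the user's choice. The rounds use independent blocks, all collected in the same pass.

**Theorem 4.5.** *Let $0<\varepsilon\le1$. There is a random linear sketch of size*
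$$C\,\frac{dnr^2}\varepsilon\,\log^6\frac d\varepsilon+\operatorname{poly}(d,r,1/\varepsilon)$$
*with the following property. Let $A$ be any tensor, let each block be perturbed by noise of norm at most $\nu$ as above, and put $\mathcal E=(1+\varepsilon)\,\mathrm{opt}^2+\varepsilon\nu^2$. Each of the following can be computed from the sketch, with success probability at least $0.9$:*

1. *in polynomial time, $\hat A$ of TT-rank at most $r+\lceil3r/\varepsilon\rceil$ with $\|A-\hat A\|^2\le\mathcal E$;*
2. *in polynomial time, $\hat A\in\mathcal T_r$ with $\|A-\hat A\|^2\le(d-1)\mathcal E$;*
3. *in polynomial time plus one best rank-$r$ approximation of a train of size $\operatorname{poly}(d,r,1/\varepsilon)$, a tensor $\hat A\in\mathcal T_r$ with $\|A-\hat A\|^2\le\mathcal E$.*

*Here polynomial time means $\operatorname{poly}(d,n,r,1/\varepsilon)$. Adding a single entry, or a tensor train of polynomial rank, to the sketch also takes polynomial time.*

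*Proof.* Take $\eta=\varepsilon/840$ and $\omega^2=\mathrm{opt}^2+\nu^2$. Condition on the success of Lemma A.3, and let $x_j$ be the expected squared error after $j$ rounds. Then $x_0\le Cd^3\omega^2$, and Lemma 4.4 gives
$$x_{j+1}\le2\big(\mathrm{opt}^2+2\eta(x_j+\omega^2)\big)\le\tfrac12x_j+\tfrac52\omega^2 .$$
After $O(\log d)$ rounds, $x_j\le6\omega^2$. In the last round, therefore, $\mathbb E\zeta'\le14\eta\omega^2$. By Markov's inequality, with probability at least $0.95$,
$$\|A-\hat A\|^2\le\alpha\big(\mathrm{opt}^2+\tfrac\varepsilon3\omega^2\big).$$
The three statements follow by taking $\alpha=1+\varepsilon/3$, $\alpha=d-1$ and $\alpha=1$. In the third case we round in orthonormal coordinates for the ranges of the $P_i^T$. Their dimensions do not depend on $n$.

In each round, the blocks $\Gamma X'$ have total length at most
$$hd\mu+\sum_{t=1}^Th\cdot h2^{T-t+1}\cdot2^t\mu\le4(T+1)h^2d\mu=O\big(dnr^2T^2h^3/\eta\big).$$
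All other blocks of the round belong to sweeps. Since $2^h=\operatorname{poly}(T/\eta)$, their total size is $\operatorname{poly}(d,r,1/\varepsilon)$. Summing over the rounds and adding Lemma A.3 gives the stated size.

Every test matrix, basis and intermediate approximation is held as a train of polynomial rank. Sketching and decoding use only contractions of such trains, factorizations of matrices of polynomial size, and the chosen roundings. ∎

## 5. Conclusion

Under the size conditions of Theorem 3.1 and for $\varepsilon\le1$, one-pass TT approximation within a factor $1+\varepsilon$ requires $\Theta(dnr^2\log d/\varepsilon)$ linear measurements. Subspace iteration on shared sketches reaches this leading term, up to logarithms, in polynomial time and in the presence of noise.

The results are theoretical. The additive polynomial in Theorem 4.5 has large degree, so the efficient algorithm is proved nearly optimal only when $n$ is large relative to $d$, $r$ and $1/\varepsilon$. Whether polynomial time can attain the bound of Theorem 3.2 for small $n$ remains open.

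## Appendix A. Technical lemmas

The first lemma collects standard second-moment facts. Part (d) is the sketch-and-solve argument of Sarlós [19]. Call a random matrix $\Gamma$ *$v$-accurate* if $\mathbb E\Gamma^\top\Gamma=I$ and
$$\mathbb E\big(\langle\Gamma x,\Gamma y\rangle-\langle x,y\rangle\big)^2\le v\|x\|^2\|y\|^2\quad\text{for all }x,y .$$

**Lemma A.1.** *Let $F,M,\Xi$ be fixed matrices.*

*(a) A Gaussian matrix with $m$ rows is $2/m$-accurate. Tensoring with an identity preserves $v$. Under products of independent matrices, the numbers $1+v$ multiply. A train sketch with $m$ rows is $8/m$-accurate.*

*(b) If $\Gamma$ is $v$-accurate, then*
$$\mathbb E\|F^\top(\Gamma^\top\Gamma-I)M\|^2\le v\|F\|^2\|M\|^2,\qquad\mathbb E\|\Gamma F\|^2\|\Gamma M\|^2\le(1+v)\|F\|^2\|M\|^2 .$$

*(c) If $\Gamma$ is a train sketch with $m$ rows, then*
$$\mathbb E\|(\Gamma F)^\top(\Gamma M+\Xi)-F^\top M\|^2\le\frac{16}m\|F\|^2\big(\|M\|^2+\|\Xi\|^2\big).$$

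*(d) Let $F$ have $a$ orthonormal columns, let $\beta,\delta\in(0,1]$, and let $\Gamma$ be $v$-accurate with $v\le\delta\beta^2/(8a^2)$. With probability at least $1-\delta$,*
$$\sigma_{\min}(\Gamma F)^2\ge\tfrac12,\qquad\|(\Gamma F)^\dagger\Gamma M-F^\top M\|\le\beta\|(I-FF^\top)M\| .$$

*Proof.* (a) The Gaussian variance is $(\|x\|^2\|y\|^2+\langle x,y\rangle^2)/m$. For $\Gamma\otimes I$, apply Minkowski's inequality over the columns and then Cauchy–Schwarz. For a product $\Gamma_2\Gamma_1$ and unit vectors $x,y$, conditioning on $\Gamma_1$ bounds the variance by
$$v_1+v_2\,\mathbb E\|\Gamma_1x\|^2\|\Gamma_1y\|^2\le v_1+v_2(1+v_1).$$
A train sketch therefore has $v\le e^{4/m}-1\le8/m$.

(b) For the first bound, sum over pairs of columns. For the second, use Cauchy–Schwarz and $\mathbb E\|\Gamma M\|^4\le(1+v)\|M\|^4$, which follows from (a).

(c) The last factor of $\Gamma$ is Gaussian, so $\mathbb E\|(\Gamma F)^\top\Xi\|^2=\|F\|^2\|\Xi\|^2/m$. Combine this with (b).

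(d) Put $M_\perp=(I-FF^\top)M$. By (b) and Markov's inequality, with probability at least $1-\delta$,
$$\|F^\top\Gamma^\top\Gamma F-I\|\le\tfrac12,\qquad\|F^\top\Gamma^\top\Gamma M_\perp\|\le\tfrac\beta2\|M_\perp\| .$$
The error in question equals $(F^\top\Gamma^\top\Gamma F)^{-1}F^\top\Gamma^\top\Gamma M_\perp$. ∎

The following net construction is also standard; see [20, 21].

**Lemma A.2.** *For $0<\delta\le1$ there is a set $\mathcal N$ of at most $(3d/\delta)^{dnR^2}$ tensors of norm at most one with the following property. Every unit $W\in\mathcal T_R$ has a $W_0\in\mathcal N$ such that, for every seminorm $f$,*
$$f(W-W_0)\le\delta M_f,\qquad M_f=\sup_{V\in\mathcal T_R,\,\|V\|=1}f(V).$$
*In particular, $\delta=1/2$ gives $M_f\le2\max_{\mathcal N}f$.*

*Proof.* Choose left-orthogonal cores for $W$ and pad them with zeros. Each unfolded core has at most $nR^2$ entries and spectral norm at most one. The norm of any train is at most the product of these spectral norms.

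Replace the cores one at a time by points of $(\delta/d)$-nets of the spectral unit balls. Each net has at most $(3d/\delta)^{nR^2}$ points. The difference $W-W_0$ telescopes into $d$ members of $\mathcal T_R$, each of norm at most $\delta/d$. ∎

The starting approximation combines mode-wise range finding, as in [5], with a sequential two-sided sketch, as in [7, 13].

**Lemma A.3.** *Let $\omega^2=\mathrm{opt}^2+\nu^2$. From a noisy sketch of size $O(dn(r^2+\log d))+\operatorname{poly}(d,r)$, one can compute in polynomial time a train $A_0$ of rank $\operatorname{poly}(d,r)$. It satisfies $\|A-A_0\|^2\le Cd^3\omega^2$ with probability at least $0.95$.*

*Proof.* Put $E=A-Z$. We use at most $5d$ events, and choose the sizes so that each fails with probability at most $1/(100d)$.

*Mode subspaces.* Store $H_i'=A_{(i)}\Gamma_i^\top+\Xi$. Here $\Gamma_i$ is a train sketch with $\operatorname{poly}(d,r)$ rows, followed by a Gaussian matrix with $\lceil C(k+\log d)\rceil$ rows. Let $U_i=\operatorname{orth}(H_i')$ and $P_i=U_iU_i^\top$. Let $V$ be an orthonormal basis of the row space of $Z_{(i)}$.

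Lemma A.1(d) and the usual bound for the least singular value of a Gaussian matrix give $\sigma_{\min}(\Gamma_iV)\ge1/3$. Markov's inequality gives $\|E_{(i)}\Gamma_i^\top\|\le10\sqrt d\,\|E\|$. Since
$$H_i'(\Gamma_iV)^{\dagger\top}V^\top=Z_{(i)}+(E_{(i)}\Gamma_i^\top+\Xi)(\Gamma_iV)^{\dagger\top}V^\top,$$
we obtain $\|(I-P_i)Z\|\le C\sqrt d\,\omega$.

*Cores.* Store $H_j=\Psi_jA_{[j]}\Omega_j^\top+\Xi$ as in Algorithm 1. Choose $s$, and then $l$, as sufficiently large polynomials in $d$ and $r$. Starting from $L_0=1$, set
$$F_j=L_{j-1}\otimes U_j,\qquad Y_j=F_j(\Psi_jF_j)^\dagger H_j,\qquad L_j=\operatorname{orth}(Y_j).$$
Return $A_0=Y_d$, which has TT-rank at most $s$.

Let $V_j$ be an orthonormal basis of the row space of $Z_{[j]}$, with $V_d=1$. Put
$$K_j=(\Omega_jV_j)^{\dagger\top}V_j^\top,\qquad M_j=A_{[j]}\Omega_j^\top K_j .$$
Lemma A.1(d) with $\beta=1$ gives $\|K_j\|_2\le2$ and $\|M_j-Z_{[j]}\|\le2\|E\|$. The matrices $F_j$ and $M_j$ are independent of $\Psi_j$. The same lemma with $\beta=1/d$ therefore gives
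$$\|Y_jK_j-M_j\|\le(1+1/d)\,\|(I-F_jF_j^\top)M_j\|+4\nu .$$
Let $z_j=\|Z_{[j]}-Y_jK_j\|$ and $z_0=0$. Then $\|(I-F_jF_j^\top)Z\|\le z_{j-1}+\|(I-P_j)Z\|$, and so
$$z_j\le(1+1/d)\,z_{j-1}+C\sqrt d\,\omega .$$
Since $K_d=1$, we conclude that $\|Z-A_0\|=z_d\le Cd^{3/2}\omega$. ∎
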